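# Demand-Sensitive Algorithms for Optimal Lightpath Establishment on a Tree Topology

Claude

*Autonomous unpublished manuscript*

***Abstract*— The OLET problem asks for link-disjoint lightpaths in a tree network that carry as much traffic as possible on one wavelength. Xue *et al.* [22] solved it in $O(n^2+n\mathcal D^2)$ time, where $n$ is the number of nodes and $\mathcal D$ is the maximum degree. We give two algorithms whose cost depends on the number $m$ of positive demands, supplied as a list of real numbers. The first is a strongly polynomial Las Vegas algorithm that finds an optimal solution in expected time**
$$O\Big(n\log n+m+\mathcal D\sqrt{n\min\{m,n\mathcal D\}}\,\log^{O(1)}\mathcal D\Big).$$
**It rests on an algorithm for real-weighted matching in general graphs with expected time $|V|^{3/2}|E|^{1/2}\log^{O(1)}|V|$. The second is deterministic and comes within a factor $1+\varepsilon$ of the optimum in $O(n\log n+m\varepsilon^{-2}\log(2/\varepsilon))$ time, whatever the degrees.**

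***Index Terms*— WDM networks, edge-disjoint paths, weighted matching, strongly polynomial algorithms.**

## I. Introduction

In a wavelength-division multiplexed (WDM) network without converters, a lightpath keeps one wavelength from end to end. Lightpaths that share a wavelength must therefore be link-disjoint. Choosing the most profitable such set on a tree is the **OLET** problem, which Datta *et al.* [6] used as the basic step of a heuristic for routing and wavelength assignment.

Polynomial algorithms for disjoint paths in trees go back to Tarjan [21] and, for unit demands, to Garg *et al.* [12]. Datta *et al.* solved **OLET** in $O(n^4+n\mathcal D^3)$ time. Xue *et al.* [22] reduced this to $O(n^2+n\mathcal D^2)$, using a re-optimization method of Cunningham and Marsh [4]. We know of no better published bound for **OLET**.

On a star, **OLET** contains maximum weighted matching in general graphs. For real weights, the best published bound that we know is Gabow's $O(|V|(|E|+|V|\log|V|))$ [11]. Up to logarithms, it is also reported as the best strongly polynomial bound for bipartite graphs [14]. For integer weights up to $W$, scaling gives $O(|E|\sqrt{|V|}\log(|V|W))$ [8]. The recent algorithms of [16], [18] are faster, but concern unweighted matching.

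In this paper, we prove three results for arbitrary real demands and weights. We write $\tilde O$ to hide polylogarithmic factors, and put $\bar m=\min\{m,n\mathcal D\}$.

1) **OLET** can be solved exactly in expected time $O(n\log n+m+\mathcal D\sqrt{n\bar m}\,\log^{O(1)}\mathcal D)$ (Corollary 4.1).
2) Maximum weighted matchings of a graph without isolated vertices, and of all its one-vertex deletions, can be found in expected time $\tilde O(|V|^{3/2}|E|^{1/2})$ (Theorem 4.1).
3) For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation to **OLET** can be found deterministically in $O(n\log n+m\varepsilon^{-2}\log(2/\varepsilon))$ time (Corollary 3.1).

The first bound never exceeds $O(n^2+n\mathcal D^{3/2}\log^{O(1)}\mathcal D)$, and it decreases with the number of demands. Using Gabow's algorithm at each node would give a term $\mathcal D\bar m$ in place of $\mathcal D\sqrt{n\bar m}$. For example, when $\mathcal D=\Theta(n)$ and $m=n^{3/2}$, the bound of [22] is $O(n^3)$, Gabow's algorithm gives $O(n^{5/2})$, and ours is $\tilde O(n^{9/4})$. Our exact algorithm is randomized, unlike that of [22]. It gains nothing over Gabow's when $m=O(n)$, and scaling remains faster for small integer weights.

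Several ideas come from earlier work. Section III rewrites the dynamic program of [6], [12], [22] in terms of differences. We use Edmonds' blossoms [9] with the canonical dual values of Cygan *et al.* [5], and a tree modeled on Gabow's labels [10]. Sampling edges and doubling the importance of violators is Clarkson's technique [3], which Assadi [1] applied to approximate matching. Charging pivots to increases of slope comes from parametric shortest paths [15], [23], and we break ties by an isolation argument in the manner of [17]. Our main additions are a parametric matching procedure whose cost depends on the number of violators *used by the optimal matchings*, and a way to keep that number small.

Section II fixes the notation. Section III reduces **OLET** to matching and derives the approximation algorithm. Section IV gives the exact algorithm, and Section V implements its main subroutine. Section VI concludes.

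## II. Definitions and Notations

We speak of *nodes* and *links* in the network, and of *vertices* and *edges* in auxiliary graphs. Arithmetic operations and comparisons take unit time.

*Definition 2.1:* [**OLET**] The input is a tree $T$ with $n\ge3$ nodes and maximum degree $\mathcal D$, and a list of $m$ **requests**. A request $q$ is the path between two distinct nodes, and has a real **demand** $w(q)>0$. We seek a set $Q$ of link-disjoint requests maximizing $w(Q)=\sum_{q\in Q}w(q)$. The maximum is denoted by $\mathcal G(T)$.

*Definition 2.2:* Root $T$ at any node. The **apex** of a request is its node nearest to the root. A request **climbs through $u$ from $k$** if $k$ is a child of $u$ and the request uses both the link $(k,u)$ and the link from $u$ to its parent.

*Definition 2.3:* Let $G$ be a graph with edge weights $c$, and let $\nu(G)$ be the largest weight of a matching. Consider a matching $\mathcal M$ of $G$ and, for each vertex $k$, a matching $\mathcal M_k$ of $G-k$. They are **$\varepsilon$-accurate** if, with $g=c(\mathcal M)$,
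$$g\ge\nu(G)-\varepsilon g,\qquad g\ge c(\mathcal M_k)\ge\nu(G-k)-\varepsilon g\quad\text{for all }k.$$

*Definition 2.4:* Let $H$ be a connected simple graph with an odd number $N\ge 3$ of vertices, and let $(O_1,\dots,O_\ell)$ be an ordered partition of its edges. The **blossoms of stage $i$** are the vertex sets of the components of $(V(H),O_1\cup\dots\cup O_{i-1})$, including single vertices. The partition is a **schedule** if each $O_i$ becomes an odd cycle when the blossoms of stage $i$ are contracted. We call the $O_i$ **cycles**, and call a cycle with one edge a **loop**.

For example, a pentagon with a chord has a schedule consisting of the pentagon followed by the chord as a loop. In another schedule, the triangle containing the chord comes first, followed by the other three edges.

## III. An $O(n\log n+m)$ Time Reduction of **OLET** to Matching

Algorithm 1 works from the leaves upward. It gives each child $k$ of a node $u$ a *price* $p(k)$, which measures the loss at $u$ when the link $(k,u)$ is reserved for a request from above. The *residual demand* $c(q)$ is $w(q)$ minus the sum of $p(k)$ over all nodes $k$ from which $q$ climbs. It is known by the time the apex of $q$ is processed.

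At $u$ we build a graph $G_u$ with two vertices $k,\bar k$ for each child $k$. A request with apex $u$ gives an edge $kk'$ if it uses two child links $(k,u)$ and $(k',u)$. It gives an edge $k\bar k$ if it uses only the child link $(k,u)$. The edge has weight $c(q)$. We discard edges of nonpositive weight, all but the heaviest of any parallel edges, and isolated vertices. If $k$ is discarded, we take $\mathcal M_{u,k}=\mathcal M_u$ below.

**Algorithm 1** OLET-PRICES$(T,w,\varepsilon)$

- Step_1 Find the apex of every request.
- Step_2 For each node $u$, children before parents: build $G_u$ and find $\varepsilon$-accurate matchings $\mathcal M_u,\mathcal M_{u,k}$. Set $g_u:=c(\mathcal M_u)$, and $p(k):=g_u-c(\mathcal M_{u,k})$ for each child $k$.
- Step_3 Set $Q:=\emptyset$. For each node $u$, parents before children: if a request of $Q$ climbs through $u$ from $k$, add the requests of $\mathcal M_{u,k}$ to $Q$. Otherwise add those of $\mathcal M_u$.

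*Theorem 3.1:* For every $\varepsilon\ge0$, the set $Q$ is link-disjoint and $(1+\varepsilon)w(Q)\ge\mathcal G(T)$.

PROOF. Suppose that at most one request of $Q$ uses the link above $u$. Then at most one climbs through $u$, and the matching added at $u$ avoids its child link. So each child link is used at most once. Disjointness follows by induction from the root.

Now let $Q'$ be any link-disjoint set, and let $Q'_u$ consist of its requests with apex $u$. Put $p_u=p(k)$ if a request of $Q'$ climbs through $u$ from $k$, and $p_u=0$ if none does. By the definition of residual demands,
$$w(Q')=\sum_u\big(c(Q'_u)+p_u\big).$$
We have $c(Q'_u)\le\nu(G_u-k)$ in the first case and $c(Q'_u)\le\nu(G_u)$ in the second. Hence each term is at most $(1+\varepsilon)g_u$. For $Q'=Q$, each term equals $g_u$. □

*Theorem 3.2:* Apart from finding the matchings, Algorithm 1 takes $O(n\log n+m)$ time. The graphs $G_u$ have at most $2\mathcal D$ vertices each, and at most $2n$ vertices and $\bar m$ edges in total.

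PROOF. Apexes are nearest common ancestors and take $O(n+m)$ time [13].

For each maximal processed subtree, we keep the set of its nodes and the name of its top node. For each member $\alpha$, we need the sum of the prices on the path from $\alpha$ to the top, with the top excluded. We store this sum as an offset of $\alpha$ plus an offset of its set. A request's residual demand and child links are then read in constant time.

After processing $u$, we add $p(k)$ to the offset of the set of each child $k$. We merge these sets and $\{u\}$, relabeling the members of all but the largest. Each node is relabeled $O(\log n)$ times. Parallel edges are removed by bucket sorting. In Step_3 we mark the links of the chosen requests, which takes $O(n)$ time because they are disjoint.

Finally, each request gives at most one edge. A node with $K\le\mathcal D$ children has at most $2K$ vertices and $K(K+1)/2\le K\mathcal D$ edges in its graph. □

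Duan and Pettie [7] find a matching of weight at least $(1-\delta)\nu(G)$ deterministically in $O(|E|\delta^{-1}\log\delta^{-1})$ time. Their algorithm accepts real weights, which it first rounds.

*Corollary 3.1:* For $0<\varepsilon\le1$, a link-disjoint set of weight at least $\mathcal G(T)/(1+\varepsilon)$ can be found deterministically in $O(n\log n+m\varepsilon^{-2}\log(2/\varepsilon))$ time.

PROOF. Run the algorithm of [7] on $G_u$ with $\delta=\varepsilon/4$, obtaining a matching $\mathcal M$ of weight $g$. Then $\delta\nu(G_u)\le\varepsilon g/3$.

At most $4/\varepsilon$ vertices are covered by edges of $\mathcal M$ heavier than $\varepsilon g/2$. For each such $k$, run the algorithm again on $G_u-k$. For every other $k$, let $\mathcal M_{u,k}$ be $\mathcal M$ without its edge at $k$, stored implicitly. Each of these matchings is within $\varepsilon g/3+\varepsilon g/2$ of optimal.

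Let $\mathcal M_u$ be the heaviest matching computed. The matchings are then $\varepsilon$-accurate, and Theorems 3.1 and 3.2 apply. □

## IV. An $\tilde O(|V|^{3/2}|E|^{1/2})$ Time Algorithm for the Matching Problems

We now treat $\varepsilon=0$. A single schedule will describe all the matchings needed at a node. In this section and the next, $\tilde O$ hides powers of $\log N$.

*Lemma 4.1:* Fix a schedule of $H$ and real edge weights $c$.

1) For each vertex $v$, exactly one perfect matching $M_v$ of $H-v$ has $(|O_i|-1)/2$ edges in every $O_i$.
2) Put $F(v)=c(M_v)$. A function $y$ makes $c(uv)+y(u)+y(v)$ constant on every cycle if and only if $y-F$ is constant. In particular,
$$\zeta(uv)=c(uv)+F(u)+F(v)$$
is constant on each cycle. We call this constant the **level** of the cycle.
3) Call the schedule **sorted** if its levels are nonincreasing. In a sorted schedule, every $M_v$ is a maximum weight perfect matching of $H-v$.

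PROOF. All blossoms have odd size. With $n_i=\sum_{j\le i}(|O_j|-1)/2$, there are $N-2n_i$ blossoms after $O_i$ is contracted. A matching therefore has at most $n_i$ edges in $O_1\cup\dots\cup O_i$. Equality holds exactly when these edges miss one vertex of each such blossom.

For 1), work downward from $i=\ell$. The missed vertex of the blossom formed by $O_i$ lies in one blossom on $O_i$. The other blossoms on $O_i$ form a path with a unique perfect matching. This determines the chosen edges of $O_i$ and the missed vertices at stage $i$.

For 2), build a suitable $y$ in increasing order of $i$. Adding a constant to $y$ on a blossom preserves the condition on the cycles inside it. Since $O_i$ is odd, such constants can be chosen to equalize its edges. Now let $y$ be any suitable function, giving the value $a_i$ on $O_i$. Summing over $M_v$ gives
$$F(v)+\sum_x y(x)-y(v)=\sum_i a_i(|O_i|-1)/2.$$
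The right side does not depend on $v$, which proves 2).

For 3), $M_v$ attains all the bounds $n_i$. By summation by parts, it maximizes $\zeta$ among the perfect matchings of $H-v$. On these matchings, $\zeta$ and $c$ differ by a constant. □

The proof of 1) finds one $M_v$ in nearly linear time. Since loops can be ignored, it finds all of them in $\tilde O(N^2)$ time.

*Definition 4.1:* A **core** of a graph is a sorted schedule, without loops, of a connected spanning subgraph. An edge $uv$ of the graph **violates** the core if $c(uv)+F(u)+F(v)$ exceeds the level of the cycle that first puts $u$ and $v$ in one blossom.

A core has fewer than $3N/2$ edges, since contracting a cycle of length $j\ge3$ reduces the number of blossoms by $j-1$. Its violators can be listed in $\tilde O(N^2)$ time. Deleting the loops from a sorted schedule of $H$ leaves a core that no edge of $H$ violates.

The next lemma is proved in Section V.

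*Lemma 4.2:* Let $S$ be a core of $H$, and let $Z$ be the set of its violators in $H$. Let $z_v$ be the least number of edges of $Z$ in a maximum weight perfect matching of $H-v$. Fix a vertex $r$. With probability at least $1-1/(300N)$, a procedure REPAIR$(H,S)$ returns a sorted schedule of $H$ within time
$$\tilde O\Big(N^2+|E(H)|\,z_r+\sum_v\deg_H(v)\,z_v\Big).\tag{1}$$

Our plan is to collect cores so that each edge violates very few of them. Any fixed matching then contains few violators of a random core in the collection. The cores already collected also make the next one cheap to compute.

Given $G=(V,E)$, form $G^+$ by adding a disjoint copy of $G$ and a vertex $r$. Add the triangle $rvv'$ for every vertex $v$ and its copy $v'$. All new edges have weight zero. Write $N=2|V|+1$, and let $E^+$ be the edge set of $G^+$.

A matching of $G$ extends to a perfect matching of $G^+-r$: copy it, and add $vv'$ for each unmatched $v$. A matching of $G-k$ extends in the same way to $G^+-k$, using $rk'$. Hence, in a sorted schedule of $G^+$, the matchings $M_r$ and $M_k$ restrict to maximum weighted matchings of $G$ and $G-k$.

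The triangles form a schedule in any order, and their levels do not depend on the order. Sorting them gives a first core.

**Algorithm 2** ALL-MATCHINGS$(G,c)$

- Step_1 Let $S_0$ be the core of triangles. Set $\tau:=\lceil\sqrt{|E^+|/N}\,\rceil$, $\Lambda:=6N\lceil\log_2N\rceil$, and $\mu(e):=1$ for all $e\in E^+$.
- Step_2 For $t=1,\dots,\tau$:
  - a. Sample each edge independently with probability $\min\{1,\Lambda t\mu(e)/\mu(E^+)\}$, rounded up to a power of two. Let $H_t$ consist of the sample and the edges of $S_0,\dots,S_{t-1}$.
  - b. Choose $s$ uniformly from $\{0,\dots,t-1\}$. Let $S_t$ be REPAIR$(H_t,S_s)$ with its loops deleted.
  - c. Double $\mu(e)$ for every $e\in E^+$ that violates $S_t$.
- Step_3 Choose $s$ uniformly from $\{0,\dots,\tau\}$, and return REPAIR$(G^+,S_s)$.

*Theorem 4.1:* Let $G=(V,E)$ be a simple graph with real edge weights and no isolated vertices. A Las Vegas algorithm finds maximum weighted matchings of $G$ and of every $G-k$ in expected time $\tilde O(|V|^{3/2}|E|^{1/2})$.

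PROOF. Regard Step_3 as round $\tau+1$, with $H_{\tau+1}=G^+$.

A core can be written as a list of at most $3N/2$ edges, with marks where cycles begin. So there are at most $(2|E^+|+1)^{3N/2}\le N^{3N}$ cores. Call a core *heavy* in round $t$ if its violators have $\mu$-weight at least $\mu(E^+)/t$. The sample misses all violators of a given heavy core with probability at most $e^{-\Lambda}\le N^{-6N}$.

Call a round *good* if its call of REPAIR succeeds and its sample, if it has one, contains a violator of every heavy core. All rounds are good with probability at least $1-2(\tau+1)/(300N)\ge3/4$.

In a good round $t\le\tau$, no edge of $H_t$ violates $S_t$, so $S_t$ is not heavy. Thus $\mu(E^+)$ grows by a factor of at most $1+1/t$. After $t-1$ good rounds, it is at most $t|E^+|$. Consequently every edge violates at most
$$1+\log_2(t|E^+|)=O(\log N)$$
of the cores $S_0,\dots,S_{t-1}$.

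Condition on a history of $t-1$ good rounds and on $H_t$. For each $v$, fix a maximum weight perfect matching of $H_t-v$. This matching does not depend on $s$, so the expectation of $z_v$ is $O(N\log N/t)$. The expectation of (1) is therefore
$$\tilde O\big(N^2+|E(H_t)|\,N/t\big).$$
For $t\le\tau$, the graph $H_t$ has $\tilde O(Nt)$ edges in expectation, so the round costs $\tilde O(N^2)$. The last round costs $\tilde O(N^2+|E^+|N/\tau)$.

Sum these bounds, including (1), over the rounds that have only good predecessors. The expected sum is at most
$$B=\tilde O\big(N^2\tau+|E^+|N/\tau\big)=\tilde O(|V|^{3/2}|E|^{1/2}).$$
By Markov's inequality, with probability at least $1/2$ all rounds are good and the algorithm finishes within time $4B$.

We stop a run after this time, and check in $\tilde O(N^2)$ time that its output is a sorted schedule of $G^+$. If it is not, we restart. At most two runs are needed in expectation. □

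*Corollary 4.1:* For arbitrary real demands, **OLET** can be solved exactly by a Las Vegas algorithm in expected time
$$O\big(n\log n+m+\mathcal D\sqrt{n\bar m}\,\log^{O(1)}\mathcal D\big),\qquad \bar m=\min\{m,n\mathcal D\}.$$

PROOF. Use Theorem 4.1 in Algorithm 1 with $\varepsilon=0$. Let $G_u$ have $N_u$ vertices and $m_u$ edges. Theorem 3.2 and the Cauchy–Schwarz inequality give
$$\sum_uN_u^{3/2}m_u^{1/2}\le2\mathcal D\sum_u\sqrt{N_um_u}\le2\mathcal D\sqrt{2n\bar m}.\qquad\square$$

Each price lies between zero and the largest demand. In Section V, weights are only added, subtracted, compared, and multiplied by integers of $O(\log N)$ bits, and the resulting coefficients remain polynomial in $N$. The algorithm is thus strongly polynomial.

## V. An Implementation of REPAIR

We prove Lemma 4.2 by placing a large penalty on $Z$ and lowering it continuously to zero. We keep the schedule sorted throughout. For a vertex set $A$, write $\operatorname{vol}(A)=\sum_{v\in A}\deg_H(v)$.

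### A. The parametric weights

Extend $S$ to a schedule of $H$. First insert the remaining nonviolating edges as loops, keeping the levels in nonincreasing order. Each such loop can be placed after the cycle that joins its ends. Then append the edges of $Z$ as loops.

Let $U$ be the least power of two with $U\ge N^{30}$. Choose independent uniform integers $\xi(e)\in\{1,\dots,U\}$, and define
$$\rho(e)=\begin{cases}\xi(e)-2NUi,& e\in O_i\setminus Z,\\ \xi(e)-N^5U,& e\in Z,\end{cases}\qquad c_\lambda=c+\eta\rho+\lambda\mathbf 1_Z.$$
Here $\eta>0$ is sufficiently small for all outcomes of $\xi$. We simulate it by comparing pairs lexicographically. For a fixed schedule, the values $F(v)$ and the levels are affine in $\lambda$, with integer slopes between $0$ and $N$. We call $\lambda$ the *time*.

Under $\rho$, the level of a cycle $O_i$ outside $Z$ is a common constant, minus $2NUi$, plus a number in $[0,NU]$. These cycles are thus strictly sorted under $c_0$. Their levels have slope zero, while the loops of $Z$ have slope one. After sorting those loops among themselves, we have a schedule that is sorted for all sufficiently negative $\lambda$.

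The term $N^5U$ exceeds the difference that the other terms of $\rho$ can make between two matchings. So a $c_0$-optimal perfect matching of $H-v$ is $c$-optimal and has exactly $z_v$ edges in $Z$. The optimal value is convex in $\lambda$. Hence, in a schedule that is sorted at some $\lambda\le0$,
$$0\le\text{slope of }F(v)\le z_v.\tag{2}$$

*Lemma 5.1:* With probability at least $1-1/(300N)$, the following holds for every $\lambda$ and every schedule sorted under $c_\lambda$. No two cycles have identical level functions, and at most one pair of cycles has equal levels at $\lambda$.

PROOF. A level has the form $\langle a,c_\lambda\rangle$, where $a$ is the sum of the incidence vectors of an edge $uv$ of the cycle, of $M_u$, and of $M_v$.

Identical level functions give $\langle d,c_0\rangle=0$, where $d$ is the difference of two such vectors. If there are no identical functions, two ties at one time give $\langle s'd-sd',c_0\rangle=0$. Here $d,d'$ are the two differences, and $s,s'$ are their nonzero slopes.

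On weights that take a constant value $x_i$ on each $O_i$, the difference belonging to $O_i$ and $O_j$ evaluates to $x_i-x_j$. Thus $d\ne0$, and $d,d'$ are linearly independent. In either case we obtain an equation in which some edge $f$ has a nonzero coefficient.

Fix $f$ and all values of $\xi$ except $\xi(f)$. The *type* of $a$ records the edge $uv$. It also records, for each of $M_u$ and $M_v$, its number of edges in $Z$ and whether it contains $f$. There are at most $4N^4$ types.

In a sorted schedule, $M_u$ is $c_0$-heaviest among the perfect matchings of $H-u$ with the same two data, and likewise for $M_v$. So the type determines the slope, the coefficient $a_f$, and $\langle a,c_0\rangle-\eta a_f\xi(f)$, independently of $\xi(f)$.

Each tuple of two or four types therefore accounts for at most one bad value of $\xi(f)$. The failure probability is at most $N^2\cdot2(4N^4)^4/U\le512N^{-12}<1/(300N)$. □

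We assume this event from now on.

### B. Exchanges and pivots

A *dart* is an edge together with one of its ends. At each blossom of stage $i$ on $O_i$, the cycle has two darts, which we call *partners*.

Suppose that the order of the levels is about to change at time $\lambda_0$. Exactly two cycles tie, and they are consecutive, say $O=O_i$ and $P=O_{i+1}$. The function $\delta=\operatorname{level}(P)-\operatorname{level}(O)$ vanishes at $\lambda_0$ and has positive integer slope. Let $B$ be the blossom formed by $O$. There are two cases.

*Exchange.* Suppose that $P$ avoids $B$, or that its two darts at $B$ lie in the same blossom of stage $i$. Interchanging $O$ and $P$ gives a schedule with the same partners. By Lemma 4.1, it has the same matchings $M_v$. It is sorted just after $\lambda_0$.

*Pivot.* Otherwise, at stage $i$, $P$ is an odd path between distinct blossoms $X,X'$ on $O$, and its interior avoids $O$. These blossoms divide $O$ into an even path $O_{\rm ev}$ and an odd path $O_{\rm od}$. We replace $(O,P)$ by $(O_{\rm ev}\cup P,\ O_{\rm od})$, which again gives a schedule. Only the six darts of these three paths at $X$ and $X'$ can change partners.

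*Lemma 5.2:* For each pivot there is a nonempty vertex set $A$ with the following properties.

1) $F(v)$ increases by the function $\delta$ for $v\in A$, and $M_v$ is unchanged for $v\notin A$.
2) The new schedule is sorted at $\lambda_0$ and just after it.
3) Given $O_{\rm ev}$, the set $A$ can be listed in $\tilde O(\operatorname{vol}(A))$ time.

PROOF. Put into $A$ the blossoms at odd distance from $X$ along $O_{\rm ev}$. Let $Y$ be the blossom formed by $O$ and $P$ together, and take the later cycles in order.

Suppose that one of them passes through $Y,X_1,\dots,X_{2j}$, leaving $Y$ at a vertex $a$ and returning at a vertex $b$. If $a\in A$, add $X_2,X_4,\dots,X_{2j}$ to $A$. If $b\in A$, add $X_1,X_3,\dots,X_{2j-1}$ to $A$. Then enlarge $Y$ to include all the $X_h$.

Each edge of $O_{\rm ev}$ has one end in $A$, and the edges of $P$ and $O_{\rm od}$ have none. Each edge of a later cycle through $Y$ has $\mathbf 1_A(a)+\mathbf 1_A(b)$ ends in $A$. Every other cycle lies wholly inside or wholly outside $A$. Hence $y=F+\delta\mathbf 1_A$ satisfies the condition of Lemma 4.1(2) for the new schedule.

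For $v\in X$, the old $M_v$ has $|O_{\rm ev}|/2$, $(|O_{\rm od}|-1)/2$ and $(|P|-1)/2$ edges on the three paths. It is therefore also the new $M_v$. Since $X$ is disjoint from $A$, the new $F$ equals $y$.

This identity holds for arbitrary weights, with $\delta$ the corresponding difference of levels. So for $v\notin A$, the old and new $M_v$ have equal weight under all weightings and must coincide. This proves 1).

No level changes its value at $\lambda_0$. The two new cycles have the old level functions of $P$ and $O$, in that order. This proves 2).

For 3), evaluate $\zeta$ at $\lambda_0$. Represent each blossom added to $A$ by one of its vertices and the level $h$ of the cycle responsible for adding it. By Lemma 5.1, a search from this vertex along edges with $\zeta>h$ finds exactly that blossom.

An edge with $\zeta<h$ at a vertex $a$ of this blossom belongs to a later cycle that meets $Y$ at $a$. We follow partners around that cycle, starting from this dart, and add every second blossom. This carries out the rule defining $A$. Each blossom is added once. Each walk takes a constant number of steps, plus a constant number per added blossom. □

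By (2), a vertex $v$ belongs to $A$ in at most $z_v$ pivots at times $\lambda\le0$. Exchanges may be far more numerous. We therefore keep the cycles unordered and perform only the pivots.

### C. Finding the next pivot

For $v\ne r$, let $v^*$ be its mate in $M_r$. Let $\sigma(v)$ be the edge of the partner of the dart $(vv^*,v^*)$. Define the *parent* of $v$ to be the end of $\sigma(v)$ opposite to that partner dart. These definitions are unaffected by exchanges. Since partnership is one-to-one, distinct vertices with the same parent have distinct edges $\sigma$.

*Lemma 5.3:*

1) The parent pointers form a tree $\Gamma$ rooted at $r$. Each blossom of stage $i$ induces a subtree. The pointers of that subtree belong to those of its vertices whose matched edges lie in $O_1\cup\dots\cup O_{i-1}$.
2) The symmetric difference $R_v=M_r\triangle M_v$ is a path from $r$ to $v$. If $u$ is the parent of $v$, then $R_v$ begins with $R_u$ followed by $\sigma(v)$.

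PROOF. The *base* of a blossom is its vertex missed by the edges of $M_r$ in the cycles that formed it. We prove both claims inside each blossom by induction, with its base in place of $r$.

Let a cycle pass through $X_0,\dots,X_{2j}$, with the base of the new blossom in $X_0$. Let its $h$th edge $e_h$ join $a_{h-1}\in X_{h-1}$ to $b_h\in X_h$, with blossom indices taken cyclically. Its matched edges are $e_2,e_4,\dots,e_{2j}$, and their ends are the bases of $X_1,\dots,X_{2j}$.

The base $b_{2h}$ has $\sigma(b_{2h})=e_{2h-1}$ and parent $a_{2h-2}\in X_{2h-2}$. The odd-numbered blossoms behave symmetrically in the opposite direction. This proves 1).

For $v\in X_0$, the path is the one inside $X_0$. For $v\in X_{2h}$ with $h\ge1$, the construction in Lemma 4.1 shows that the symmetric difference is
$$R^0(a_0)\ e_1\ \overline{R^1(b_1)}\ e_2\ R^2(a_2)\ e_3\cdots e_{2h}\ R^{2h}(v).$$
Here $R^l(x)$ is the path from the base of $X_l$ to $x$, and a bar denotes reversal. Claim 2) follows from this formula when $v=b_{2h}$, and from the formula and induction otherwise. The odd case is symmetric. □

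Call $(e,x)$ a *crossing pair* if $x\ne r$ and exactly one end of the edge $e$ lies in the subtree of $\Gamma$ rooted at $x$.

*Lemma 5.4:* Consider the crossing pairs $(e,x)$ for which $\zeta(e)$ has larger slope than $\zeta(xx^*)$. The next pivot occurs at the earliest time at which the two functions of such a pair meet. At that time, $e\in P$ and $xx^*\in O$.

PROOF. The ends of $e$ lie in the blossom formed by its cycle. By Lemma 5.3(1), for any crossing pair, $xx^*$ lies in that cycle or in an earlier one. Thus $\zeta(e)\le\zeta(xx^*)$ up to the next pivot.

If functions of different slopes meet, their cycles are the tied pair $O,P$. An exchange would preserve $\Gamma$ while placing $O$ after $P$, which contradicts the previous paragraph. So the event is a pivot.

Conversely, consider a pivot. The path in $\Gamma$ from $X$ to $X'$ uses the pointer of some $x$ with $xx^*\in O$. Deleting this pointer separates $X$ from $X'$ and splits no blossom of stage $i$. Hence some edge of $P$ forms a crossing pair with $x$. □

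### D. Data structures

We store each $F(v)$ as an affine function, together with three further structures.

*The cycles.* Each cycle is a balanced list of darts supporting splitting, concatenation, reversal and access by position. Omitting one edge from every cycle leaves a spanning tree of $H$ in which every blossom is connected. We keep it as a dynamic tree [20], which supports links, cuts and connectivity queries in $O(\log N)$ amortized time.

Removing a cycle's edges from this tree leaves a row of components, one for each blossom on the cycle. We locate a vertex in this row by binary search. Each probe cuts an edge, tests connectivity, and restores the edge.

Given the pair $(e,x)$ of Lemma 5.4, locating $x$ on $P$ gives the two darts of $P$ at $B$. Locating their vertices on $O$ gives $X$ and $X'$, and hence $O_{\rm ev}$ and $O_{\rm od}$. We change the omitted edge of $O$ to an edge of $O_{\rm od}$ and then splice the lists. All this takes $\tilde O(1)$ time.

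*The tour of $\Gamma$.* Number the edges of $H$ from $1$, and order the children of each vertex by the numbers of their edges $\sigma$. The tour of the subtree at $v$ consists of two tokens $\mathrm{open}(v)$ and $\mathrm{mid}(v)$, then the tours of the children, then a token $\mathrm{close}(v)$. We keep the tour, and each set of children, in balanced search trees. Changing a parent or comparing two tokens takes $\tilde O(1)$ time.

Read $R_v$ as a string of edge numbers. By Lemma 5.3(2), the tour lists the tokens in the lexicographic order of the keys $R_v$, $R_v0$ and $R_v\infty$. Suppose that a pivot has $r\notin A$. Then $M_r$ is unchanged, and so is $R_v$ for every $v\notin A$. This gives the property on which the implementation depends:

> If $r\notin A$, the tokens of the vertices outside $A$ keep their relative order.

In this case at most six vertices change their parent or their edge $\sigma$. We cut all of them and then reattach them.

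*The crossing pairs.* Each edge $uv$ gives the point
$$\big(\mathrm{mid}(u),\ \mathrm{mid}(v),\ \text{slope of }\zeta(uv)\big)$$
and the point with $u,v$ interchanged. Both carry the line $\zeta(uv)$.

Each vertex $x\ne r$ gives two boxes carrying the line $\zeta(xx^*)$. In both, the first coordinate lies between $\mathrm{open}(x)$ and $\mathrm{close}(x)$, and the third exceeds the slope of $\zeta(xx^*)$. The second coordinate precedes $\mathrm{open}(x)$ in one box and follows $\mathrm{close}(x)$ in the other. The pairs in Lemma 5.4 correspond exactly to points lying in boxes.

Every occurrence of a token as a coordinate is a separate item in an ordered list. List labeling [2] maintains order-preserving labels of $O(\log N)$ bits, with $O(\log N)$ amortized relabelings per update. We locate new items by comparing tokens in the tour. The order among items of one token is irrelevant, because points and boxes use different tokens. When an item is relabeled, we delete and reinsert its object.

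A *cell* is a product of three dyadic integer intervals. We store each point in the $O(\log^3N)$ cells containing it. We partition each box into $O(\log^3N)$ cells and store it in those. Only nonempty cells are kept, in a dictionary.

In each cell, we maintain the upper envelope of the points' lines and the lower envelope of the boxes' lines. The structure of Overmars and van Leeuwen [19] supports updates in $O(\log^2N)$ time and allows binary search on an envelope. Within a cell, every point has larger slope than every box. If both kinds are present, the difference of the envelopes is therefore strictly increasing. Its zero is the earliest meeting time in the cell, and binary search finds it together with the pair responsible.

A heap of these times gives the next pivot. Inserting or deleting a point or box takes $\tilde O(1)$ amortized time.

### E. The procedure

**Algorithm 3** REPAIR$(H,S)$

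- Step_1 Form the initial schedule and the weights $c_\lambda$. Compute $F$ and build the data structures.
- Step_2 Find the next pivot. If there is none at a time $\lambda\le0$, return the cycles in the order of their levels just after time $0$.
- Step_3 List $A$, perform the pivot, and add $\delta$ to $F(v)$ for each $v\in A$.
- Step_4 If $r\in A$, sort the cycles by their levels just after the pivot, and rebuild $M_r$, the tour, and all points and boxes. Otherwise, delete the points of edges incident with $A$ and the boxes of vertices $x$ with $x\in A$ or $x^*\in A$. Then update the tour and reinsert these objects with their new lines. Go to Step_2.

PROOF OF LEMMA 4.2. Assume the event of Lemma 5.1. When $r\notin A$, every object that Step_4 leaves in place keeps its line, and its tokens keep their relative order. The data structures therefore remain correct.

By Lemmas 5.2 and 5.4, the procedure performs exactly the pivots of the process in Section V-B. The omitted exchanges affect only the order of the cycles, which sorting recovers. The output is thus a schedule sorted under $c_0$. Since $\eta$ is sufficiently small, it is also sorted under $c$.

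Step_1 and the final sort take $\tilde O(N^2)$ time. A pivot with $r\notin A$ takes $\tilde O(\operatorname{vol}(A))$ amortized time, and a pivot with $r\in A$ takes $\tilde O(|E(H)|)$ time. Each vertex $v$ belongs to $A$ at most $z_v$ times. Summing gives (1). □

## VI. Conclusions

We have shown that **OLET** with $m$ real demands reduces to matching computations in $O(n\log n+m)$ time, and that approximation errors do not grow with the depth of the tree. This yields a deterministic approximation scheme that runs in nearly linear time for fixed $\varepsilon$. It also yields an exact Las Vegas algorithm with expected time $\tilde O(n+m+\mathcal D\sqrt{n\min\{m,n\mathcal D\}})$, independent of the magnitudes of the demands.

We have not made the exact algorithm deterministic. Nor have we reached the bound $\tilde O(n+m\sqrt{\mathcal D})$ for real demands, which would correspond to what scaling achieves for matching with small integer weights.

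## References

[1] S. Assadi, "A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching," in *Proc. SOSA*, 2024.

[2] M. A. Bender, R. Cole, E. D. Demaine, M. Farach-Colton, and J. Zito, "Two simplified algorithms for maintaining order in a list," in *Proc. ESA*, 2002.

[3] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[4] W. H. Cunningham and A. B. Marsh, III, "A primal algorithm for optimum matching," *Math. Programming Study*, vol. 8, 1978.

[5] M. Cygan, H. N. Gabow, and P. Sankowski, "Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter, and matchings," *J. ACM*, vol. 62, 2015.

[6] R. Datta, B. Mitra, S. Ghose, and I. Sengupta, "An algorithm for optimal assignment of a wavelength in a tree topology and its applications in WDM networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

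[7] R. Duan and S. Pettie, "Linear-time approximation for maximum weight matching," *J. ACM*, vol. 61, 2014.

[8] R. Duan, S. Pettie, and H.-H. Su, "Scaling algorithms for weighted matching in general graphs," *ACM Trans. Algorithms*, vol. 14, 2018.

[9] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[10] H. N. Gabow, "An efficient implementation of Edmonds' algorithm for maximum matching on graphs," *J. ACM*, vol. 23, 1976.

[11] H. N. Gabow, "Data structures for weighted matching and extensions to $b$-matching and $f$-factors," *ACM Trans. Algorithms*, vol. 14, 2018.

[12] N. Garg, V. V. Vazirani, and M. Yannakakis, "Primal-dual approximation algorithms for integral flow and multicut in trees," *Algorithmica*, vol. 18, 1997.

[13] D. Harel and R. E. Tarjan, "Fast algorithms for finding nearest common ancestors," *SIAM J. Comput.*, vol. 13, 1984.

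[14] A. Karczmarz, W. Nadara, and M. Sokołowski, "Strongly polynomial parallel work-depth tradeoffs for directed SSSP," arXiv:2510.19780, 2025.

[15] R. M. Karp and J. B. Orlin, "Parametric shortest path algorithms with an application to cyclic staffing," *Discrete Appl. Math.*, vol. 3, 1981.

[16] G. Z. Li, J. Li, and J. Zhang, "Maximum cardinality matching in $n^{2+o(1)}$ time," arXiv:2610.40591, 2026.

[17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[18] OpenAI, "Almost-linear-time maximum-cardinality matching in general graphs," preprint, github.com/openai/math, 2026.

[19] M. H. Overmars and J. van Leeuwen, "Maintenance of configurations in the plane," *J. Comput. Syst. Sci.*, vol. 23, 1981.

[20] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

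[21] R. E. Tarjan, "Decomposition by clique separators," *Discrete Math.*, vol. 55, 1985.

[22] G. Xue, W. Zhang, J. Tang, and K. Thulasiraman, "An improved algorithm for optimal lightpath establishment on a tree topology," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[23] N. E. Young, R. E. Tarjan, and J. B. Orlin, "Faster parametric shortest path and minimum-balance algorithms," *Networks*, vol. 21, 1991.
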